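# A Short Proof of Linear Convergence of the Coordinate Gradient Descent Method for Linearly Constrained Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tseng and Yun showed that their coordinate gradient descent method, with a Gauss-Southwell-q working set and an Armijo stepsize, converges linearly on linearly constrained smooth problems that have a local error bound and separated stationary values. We give a short, self-contained proof of this theorem under its original hypotheses, which require neither convexity nor bounded iterates. The proof follows one scalar, the slope of the objective along the search direction. One inequality for this slope, evaluated at two points, bounds both the residual and the objective gap. This removes the matrix perturbation estimate on which the original proof rests, and it gives an explicit convergence ratio. Global convergence follows from the same inequality.

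**Key words.** Coordinate gradient descent, linear constraints, Gauss-Southwell rule, error bound, global convergence, linear convergence rate

## 1 Introduction

Consider the problem

$$\min_{x\in X} f(x),\qquad X\stackrel{\rm def}{=}\{x\in\Re^n\mid Ax=b,\ l\le x\le u\}, \tag{1}$$

where $f:\Re^n\to\Re$ is continuously differentiable and the bounds may be infinite. A well-known instance is the dual problem in support vector machine (SVM) training, in which $f$ is quadratic and $A$ has one row. Tseng and Yun [14] proposed a coordinate gradient descent (CGD) method for (1). Their main result [14, Theorem 5.1] is that the method converges linearly under the error bound and separation conditions of Luo and Tseng [10]. Their proof, adapted from [12], compares the lengths of four different search directions by means of a matrix perturbation estimate. They treat a nonsmooth extension in [13].

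Shorter arguments have since been found under other hypotheses. Karimi, Nutini and Schmidt [4] derived linear rates from a global proximal Polyak-Łojasiewicz (PL) inequality, and Ramesh et al. [11] applied it to Gauss-Southwell-q updates with one equality constraint and a fixed stepsize. These are the closest works to ours. However, that inequality forces every stationary point to be a global minimum. Lee and Wright [6] allowed variable matrices and a line search, obtaining linear rates under a relaxation of strong convexity. Li and Pong [8] showed that the Luo-Tseng conditions imply a Kurdyka-Łojasiewicz (KL) inequality near each stationary point. Recently, Lee and Yun [7] analyzed an almost cyclic method for convex $f$ with quadratic growth. None of these later results contains the theorem of [14].

In this paper we prove that theorem in full, using no outside result beyond elementary calculus. Let $\gamma^k=-\nabla f(x^k)^Td^k$, where $d^k$ is the search direction at the iterate $x^k$. We show that, for a constant $\mu>0$,

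$$\nabla f(x^k)^T(x^k-y)\le \gamma^k/\mu+\tfrac12\|x^k-y\|^2\qquad\forall y\in X;$$

see Lemma 3.2. Taking $y$ to be the projected gradient point bounds the residual. Taking $y$ to be a nearest stationary point then bounds the objective gap. The Armijo rule lowers $f$ by a fixed multiple of $\gamma^k$, and the linear rate follows; see Theorem 5.1. The individual devices are known, and the contribution is their arrangement into a short proof of the whole theorem. Section 6 gives their sources and a comparison with earlier proofs.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal N=\{1,\dots,n\}$, and $\succeq$ is the semidefinite order. The set of stationary points,

$$\bar X=\{x\in X\mid \nabla f(x)^T(y-x)\ge0\ \ \forall y\in X\},$$

is closed because $\nabla f$ is continuous. A sequence converges Q-linearly if its error eventually shrinks at each step by a fixed factor less than 1. It converges R-linearly if its error is bounded by a geometric sequence tending to 0.

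## 2 The Coordinate Gradient Descent Method

We recall the method of [14]. For nonempty $\mathcal J\subseteq\mathcal N$, let

$$V_{\mathcal J}=\{w\in\Re^n\mid Aw=0,\ w_j=0\ \ \forall j\notin\mathcal J\}.$$

For $x\in X$ and a symmetric matrix $H$ that is positive definite on $V_{\mathcal J}$, let

$$q_H(x;\mathcal J)\stackrel{\rm def}{=}\min\left\{\nabla f(x)^Tw+\tfrac12w^THw\ \middle|\ w\in V_{\mathcal J},\ x+w\in X\right\}, \tag{2}$$

and let $d_H(x;\mathcal J)$ be the unique minimizer. The vector $d_I(x;\mathcal N)$ is called the residual at $x$.

**CGD method:** Fix $x^0\in X$, $\beta,\sigma\in(0,1)$, $\theta\in[0,1)$ and $\upsilon\in(0,1]$. Iteration $k=0,1,\dots$ has three steps.

1. Select a matrix $D^k\succ0$ and a nonempty $\mathcal J^k\subseteq\mathcal N$ obeying the Gauss-Southwell-q rule
$$q_{D^k}(x^k;\mathcal J^k)\le\upsilon\,q_{D^k}(x^k;\mathcal N). \tag{3}$$

2. Select a symmetric $H^k$, positive definite on $V_{\mathcal J^k}$. Put
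$$g^k=\nabla f(x^k),\qquad d^k=d_{H^k}(x^k;\mathcal J^k),\qquad \Delta^k={g^k}^Td^k+\theta\,{d^k}^TH^kd^k.$$

3. (Armijo rule) Select $\alpha^k_{\rm init}>0$ and try $\alpha=\alpha^k_{\rm init}\beta^j$ for $j=0,1,\dots$ until
$$x^k+\alpha d^k\in X\quad\text{and}\quad f(x^k+\alpha d^k)\le f(x^k)+\sigma\alpha\Delta^k. \tag{4}$$
Call the accepted value $\alpha^k$ and put $x^{k+1}=x^k+\alpha^kd^k$.

The following conditions, all of which are hypotheses of [14, Theorem 5.1], are in force from now on.

**Assumption 1** *We have $\inf_k\alpha^k_{\rm init}>0$, and there are positive constants $\underline\lambda,\bar\lambda,\underline\delta,\bar\delta$ such that, for every $k$,*

$$\underline\lambda\|w\|^2\le w^TH^kw\le\bar\lambda\|w\|^2\quad\forall w\in V_{\mathcal J^k},\qquad \bar\delta I\succeq D^k\succeq\underline\delta I.$$

(In [14] the condition on $H^k$ is written in an orthonormal basis of $V_{\mathcal J^k}$.)

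## 3 Technical Preliminaries

A feasible vector in (2) remains feasible when it is multiplied by a number in $[0,1]$. Our first lemma records two consequences.

**Lemma 3.1** *Let $x\in X$, let $H,\tilde H$ be symmetric and positive definite on $V_{\mathcal J}$, and write $g=\nabla f(x)$, $d=d_H(x;\mathcal J)$.*

**(a)** *$d^THd\le-g^Td$.*

**(b)** *If $0<t\le1$ and $t\,w^THw\le w^T\tilde Hw$ for all $w\in V_{\mathcal J}$, then $q_H(x;\mathcal J)\le t\,q_{\tilde H}(x;\mathcal J)$.*

**Proof.** (a) The function $s\mapsto s\,g^Td+\frac12s^2d^THd$ attains its minimum over $[0,1]$ at $s=1$, so its derivative there is nonpositive.

(b) Let $w=d_{\tilde H}(x;\mathcal J)$. Since $tw$ is feasible in (2),

$$q_H(x;\mathcal J)\le t\left(g^Tw+\tfrac t2w^THw\right)\le t\,q_{\tilde H}(x;\mathcal J).\qquad ∎$$

We measure progress by $\gamma^k\stackrel{\rm def}{=}-{g^k}^Td^k$. Lemma 3.1(a) gives $0\le{d^k}^TH^kd^k\le\gamma^k$, and therefore

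$$\underline\lambda\|d^k\|^2\le\gamma^k,\qquad-\gamma^k\le\Delta^k\le-(1-\theta)\gamma^k. \tag{5}$$

The next lemma is the key to both convergence theorems. The working sets and the matrices $D^k$ play no further role after it.

**Lemma 3.2** *Let $s=\min\{1,\underline\delta/\bar\lambda\}$, $t=\min\{1,1/\bar\delta\}$ and $\mu=st\upsilon$. For every $k$,*

$${g^k}^T(x^k-y)\le\gamma^k/\mu+\tfrac12\|x^k-y\|^2\qquad\forall y\in X. \tag{6}$$

*In particular,*

$$\|d_I(x^k;\mathcal N)\|^2\le2\gamma^k/\mu. \tag{7}$$

**Proof.** We drop the index $k$. Using in turn $d^THd\ge0$, Lemma 3.1(b), the rule (3), and Lemma 3.1(b) again, we get

$$-\gamma\ \le\ q_H(x;\mathcal J)\ \le\ s\,q_D(x;\mathcal J)\ \le\ s\upsilon\,q_D(x;\mathcal N)\ \le\ \mu\,q_I(x;\mathcal N).$$

By (2), $q_I(x;\mathcal N)\le g^T(y-x)+\frac12\|y-x\|^2$, which proves (6). For $r=d_I(x;\mathcal N)$, Lemma 3.1(a) and (6) with $y=x+r$ give $\|r\|^2\le-g^Tr\le\gamma/\mu+\frac12\|r\|^2$. This is (7). ∎

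The last lemma says what acceptance and rejection in the Armijo rule each imply.

**Lemma 3.3** *If $\alpha\in(0,1]$ violates (4), then $d^k\ne0$, and some $\xi$ on the segment from $x^k$ to $x^k+\alpha d^k$ satisfies*

$$(1-\sigma)\underline\lambda\|d^k\|<\|\nabla f(\xi)-g^k\|. \tag{8}$$

*The Armijo rule terminates, and*

$$f(x^k)-f(x^{k+1})\ge\sigma(1-\theta)\alpha^k\gamma^k\ge0. \tag{9}$$

**Proof.** Since $\alpha\le1$, the segment lies in $X$. So the violation means that $f(x^k+\alpha d^k)-f(x^k)>\sigma\alpha\Delta^k\ge-\sigma\alpha\gamma^k$. By the Mean Value Theorem, $\nabla f(\xi)^Td^k>-\sigma\gamma^k$ for some $\xi$ on the segment. Adding $\gamma^k$ and using (5),

$$(\nabla f(\xi)-g^k)^Td^k>(1-\sigma)\gamma^k\ge(1-\sigma)\underline\lambda\|d^k\|^2.$$

Hence $d^k\neq 0$ and (8) holds. By continuity of $\nabla f$, this is impossible for small $\alpha$, so the rule terminates. Finally, (9) follows from (4) and (5). ∎

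## 4 Global Convergence Analysis

The lemmas give a quick proof of the global convergence result [14, Theorem 4.1(c)], which needs no Lipschitz condition. Section 5 does not depend on this section.

**Theorem 4.1** *Under Assumption 1, all cluster points of $\{x^k\}$ belong to $\bar X$.*

**Proof.** Let $x^k\to\hat x$ along a subsequence, and take all limits along it. By (9), the whole sequence of objective values decreases to $f(\hat x)$. So (9) and (5) give $\alpha^k\|d^k\|^2\to0$.

Thus $d^k\to0$ along the indices with $\alpha^k\ge\min\{\inf_j\alpha^j_{\rm init},\beta\}$. At any other index, the trial value $\alpha^k/\beta<1$ was rejected. Then (8) holds at a point $\xi^k$ with $\|\xi^k-x^k\|^2\le\alpha^k\|d^k\|^2/\beta\to0$, and continuity of $\nabla f$ at $\hat x$ gives $d^k\to0$ along these indices too.

Hence $\gamma^k\to0$, and (6) yields $\nabla f(\hat x)^T(\hat x-y)\le\frac12\|\hat x-y\|^2$ for all $y\in X$. Replace $y$ by $\hat x+\eta(y-\hat x)$, divide by $\eta$, and let $\eta\downarrow0$ to obtain $\hat x\in\bar X$. ∎

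## 5 Convergence Rate Analysis

For the rate, we suppose as in [14] that

$$\|\nabla f(y)-\nabla f(z)\|\le L\|y-z\|\qquad\forall y,z\in X, \tag{10}$$

where we may take $L>0$, and that the following conditions from [10] hold.

**Assumption 2** **(a)** *The set $\bar X$ is nonempty. To each $\zeta\ge\inf_Xf$ there correspond $\tau,\epsilon>0$ such that ${\rm dist}(x,\bar X)\le\tau\|d_I(x;\mathcal N)\|$ for all $x\in X$ with $f(x)\le\zeta$ and $\|d_I(x;\mathcal N)\|\le\epsilon$.*

**(b)** *For some $\rho>0$, any $x,y\in\bar X$ with $\|x-y\|<\rho$ have $f(x)=f(y)$.*

We now prove the main theorem of [14].

**Theorem 5.1** *Let (10) and Assumptions 1 and 2 hold, and let $\bar\alpha=\sup_k\alpha^k_{\rm init}$ be finite. Unless $f(x^k)\downarrow-\infty$, the values $f(x^k)$ converge Q-linearly and the iterates $x^k$ converge R-linearly to a point of $\bar X$.*

**Proof.** By (9), $\{f(x^k)\}$ is nonincreasing. Suppose that its limit $f^\infty$ is finite.

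*The descent is at least a multiple of $\gamma^k$.* By (8) and (10), any rejected $\alpha\le1$ exceeds $(1-\sigma)\underline\lambda/L$. Either $\alpha^k=\alpha^k_{\rm init}$ or $\alpha^k/\beta$ was rejected, so (9) gives

$$f(x^k)-f(x^{k+1})\ge c\,\gamma^k,\qquad c\stackrel{\rm def}{=}\sigma(1-\theta)\min\left\{\inf_j\alpha^j_{\rm init},\ \beta,\ \frac{\beta(1-\sigma)\underline\lambda}{L}\right\}. \tag{11}$$

In particular, $\gamma^k\to0$.

*The gap is at most a multiple of $\gamma^k$.* Let $\bar x^k$ be a point of $\bar X$ nearest to $x^k$, and let $e^k=x^k-\bar x^k$. By (7) and Assumption 2(a) with $\zeta=f(x^0)$, for all large $k$,

$$\|e^k\|^2\le2\tau^2\gamma^k/\mu. \tag{12}$$

Write $f(x^k)-f(\bar x^k)=\nabla f(\psi)^Te^k$ with $\psi$ between $\bar x^k$ and $x^k$. By (10), replacing $\psi$ by either endpoint changes this number by at most $L\|e^k\|^2$. At the endpoint $\bar x^k$ we use stationarity, $\nabla f(\bar x^k)^Te^k\ge0$. At the endpoint $x^k$ we use (6) with $y=\bar x^k$. This gives

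$$-L\|e^k\|^2\le f(x^k)-f(\bar x^k)\le\gamma^k/\mu+\left(L+\tfrac12\right)\|e^k\|^2.$$

So, by (12), for all large $k$,

$$|f(x^k)-f(\bar x^k)|\le K\gamma^k,\qquad K\stackrel{\rm def}{=}\frac{1+(2L+1)\tau^2}{\mu}. \tag{13}$$

*The rates.* By (5),

$$\|x^{k+1}-x^k\|^2\le\bar\alpha^2\gamma^k/\underline\lambda. \tag{14}$$

From (12) and (14) we get $\bar x^{k+1}-\bar x^k\to0$. By Assumption 2(b), $f(\bar x^k)$ is eventually constant, and by (13) the constant is $f^\infty$. Now (11) and (13) give, for all large $k$,

$$0\le f(x^{k+1})-f^\infty\le\left(1-\frac cK\right)\left(f(x^k)-f^\infty\right). \tag{15}$$

Since $0<c<1\le K$, this is the Q-linear rate. By (11), $\gamma^k\le(f(x^k)-f^\infty)/c$, so the step lengths in (14) are bounded by a geometric sequence tending to 0. Summing them shows that $\{x^k\}$ converges R-linearly. The limit lies in the closed set $\bar X$ because $e^k\to0$. ∎

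Since (13) does not involve $x^{k+1}$, other stepsize rules need little extra work. Part (a) below contains [14, Corollary 5.1]. Part (b) allows unbounded stepsizes, such as those that exact line minimization may produce.

**Corollary 5.1** *Let (10) and Assumptions 1 and 2 hold. Suppose that the update is $x^{k+1}=x^k+\tilde\alpha^kd^k\in X$, with $\tilde\alpha^k\ge0$ and $f(x^{k+1})\le f(x^k+\alpha^kd^k)$, and that $\{f(x^k)\}$ is bounded below.*

**(a)** *If $\sup_k\tilde\alpha^k<\infty$, then both rates in Theorem 5.1 hold, with the limit in $\bar X$.*

**(b)** *If $f$ takes finitely many values on $\bar X$, then (15) holds for all large $k$.*

**Proof.** The derivations of (11)–(13) still apply. In case (a), so does the rest of the proof, with $\bar\alpha=\sup_k\tilde\alpha^k$. In case (b), (13) shows that $f(\bar x^k)\to f^\infty$ within a finite set. So $f(\bar x^k)=f^\infty$ eventually, and (15) follows as before. ∎

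The hypothesis of (b) holds for convex $f$. It also holds for quadratic $f$ (cf. [9]), and hence for the SVM problem. Indeed, $X$ has finitely many faces, and stationary points $x,y$ in the relative interior of the same face satisfy $f(y)-f(x)=\frac12(\nabla f(x)+\nabla f(y))^T(y-x)=0$.

## 6 Comparison with Existing Proofs

### 6.1 The proof of Tseng and Yun

The proof in [14] draws on four lemmas and on parts of the global convergence theorem. Its most technical ingredient, [14, Lemma 3.1], bounds the change in $\|d_H(x;\mathcal J)\|$ as $H$ varies, through the eigenvalues of a matrix $C^{-1/2}\tilde CC^{-1/2}$. The proof of that lemma is itself completed by a reference to [12]. The table shows what our argument removes.

| Task | In [14] | Here |
|---|---|---|
| Passing among $H^k$, $D^k$ and $I$ | The perturbation estimate, used twice, and an additive comparison of model values | One chain of four inequalities |
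| Measuring progress | Four direction lengths, two model values and $\Delta^k$, converted into one another | The scalar $\gamma^k$ |
| Showing that the residual vanishes | A separate limiting argument | Inequality (7) |
| Estimating the gap | A lower bound at $x^k$ and a separate upper bound at $x^{k+1}$ | One mean value identity at $x^k$ |

We retain several ideas from that proof. Lemma 3.1(a) is the first inequality of [14, Lemma 2.1]. An inequality of the form (6), with $q_{D^k}(x^k;\mathcal J^k)$ in place of $-\gamma^k$, occurs inside the proof of [14, Lemma 3.3], though it is not used there to bound the residual. The use of nearest stationary points, the lower bound on the gap, and the argument that $f(\bar x^k)$ becomes constant come from [10, 14]. The treatment of rejected Armijo steps is classical [2].

### 6.2 Proofs through PL and KL inequalities

The plan of comparing both the descent and the current gap with a model value is that of Karimi, Nutini and Schmidt [4], who also relate their inequality to a global error bound. It is used again in [6, 11]. Scaling inequalities like Lemma 3.1(b) appear in [4] and in Karimireddy, Stich and Jaggi [5]. As we recall it, the complexity analysis for convex $f$ in [13] also works with model values. The quantity $-q_I(x;\mathcal N)$ is Fukushima's regularized gap function [3], which is well known to dominate half the squared residual.

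The short proofs in [4, 11] start from an assumed bound on $f(x)-\min_Xf$. That bound is false under Assumption 2 in general, as $f(x)=-x^2$ on $[-1,2]$ shows at $x=-1$. To reach Theorem 5.1 from them, one must still derive a local substitute, identify the limiting value, and handle the two matrix sequences, the line search and the iterates. All of this is included in Sections 3 and 5.

The KL inequality of [8] does not give a shortcut either. The standard KL argument [1] needs a cluster point, which Theorem 5.1 does not assume. It also needs a subgradient at $x^{k+1}$ of size $O(\|x^{k+1}-x^k\|)$, which the CGD method need not supply. For example, take $f(x)=x$, $X=[0,1]$, $H^k=D^k=1$, $\theta=0$, $\alpha^k_{\rm init}=\frac12$ and $x^0=1$. Then $x^k=2^{-k}$, while the only subgradient at $x^{k+1}$ is 1. This example also explains our choice of $\gamma^k$: the gap equals $\gamma^k=2^{-k}$, whereas $\|d^k\|^2=4^{-k}$ is too small to bound it.

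## 7 Conclusions and Extensions

We have derived the global and linear convergence of the CGD method from inequality (6), with the explicit eventual ratio $1-c/K$. The proofs of Theorems 4.1 and 5.1 use only that $X$ is closed and convex. They apply to any such set if $V_{\mathcal N}$ is a subspace containing $X-X$ and the $V_{\mathcal J^k}$ are subspaces of it.

Assumption 2(b) enters only once, but that step cannot be removed. Let

$$X=[0,1],\qquad S=\{0,1,\tfrac12,\tfrac13,\dots\},\qquad f(x)=\int_0^x{\rm dist}(z,S)\,dz.$$

Then $\bar X=S$ and $d_I(x;\mathcal N)=-{\rm dist}(x,S)$, so (10) and Assumption 2(a) hold with $L=\tau=1$. Let $x^k$ be the midpoint and $h_k$ the half-length of $[\frac1{k+2},\frac1{k+1}]$. Take $H^k=D^k=1$, $\theta=0$, $\sigma=\frac14$ and $\alpha^k_{\rm init}=1+h_{k+1}/h_k\in(1,2)$. The first trial step leads from $x^k$ to $x^{k+1}$. It lowers $f$ by $\frac12(h_k^2+h_{k+1}^2)\ge\sigma\alpha^k_{\rm init}h_k^2$, so it is accepted. Thus every other hypothesis of Theorem 5.1 holds, yet $x^k$ tends to 0 only like $1/k$.
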